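\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ts}{^T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{A Variational Lower Bound and the Approximation Threshold for the Componentwise Least-Squares Backward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract}: Hallman's variational equation expresses the normwise least-squares backward error as a maximum of easily evaluated lower bounds. This paper determines how much of that picture survives when perturbations are bounded entry by entry. For one right-hand side and $n$ unknowns, a new variational bound approximates the componentwise backward error in polynomial time to within a factor of essentially $\gamma n$, where $\gamma$ is an explicit measure of cancellation. This is optimal: the factor $\gamma n^{1-\delta}$ is NP-hard for every $\delta>0$. With two right-hand sides even exponential factors are NP-hard, and the same holds for the sparsity-preserving normwise backward error with one right-hand side. Unless $\mathrm{P}=\mathrm{NP}$, least-squares problems therefore have no efficiently computable analogue of the Oettli--Prager formula.
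\end{quote}

\section{Introduction}
Let $X\in\mathbb{R}^{n\times d}$ be a computed solution of $\min_X\|AX-B\|_F$, where $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{m\times d}$. Call a perturbation $(E,F)$ \emph{valid} if $X$ solves the perturbed problem, that is, if
\begin{equation}\label{eq:valid}
(A+E)\ts Y=0,\qquad Y\equiv B+F-(A+E)X.
\end{equation}
The subject of this paper is the \emph{componentwise backward error}
\begin{equation}\label{eq:omega}
\omega\equiv\inf\{\eps\ge0:\ \text{some valid $(E,F)$ has } |E|\le\eps W,\ |F|\le\eps H\}.
\end{equation}
The tolerances $W$ and $H$ are nonnegative matrices, and absolute values and inequalities act entrywise. A perturbation obeying the bounds in \eqref{eq:omega} is said to have \emph{size} at most $\eps$. The \emph{relative tolerances} $W=|A|$, $H=|B|$ are the usual choice; they respect the scaling and sparsity of the data.

For the normwise backward error $\mu$, Hallman \cite{hallman26} recently proved a variational equation with two notable features. It supplies short certificates for lower bounds, the best of which is exact, and it splits a problem with several right-hand sides into problems about vectors. Its intended use is to stop iterative solvers. Such solvers are typically applied to sparse matrices, whereas the perturbation attaining $\mu$ is generally dense. We ask whether either feature survives when the perturbation must respect the entries of $A$. This includes the older question of whether $\omega$ can be computed or estimated at all \cite[\S20.7]{higham02}.

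The answer involves the \emph{cancellation ratio}
\[
\gamma\equiv\inf\{c\ge1:\ H+W|X|\le cH\}.
\]
When $d=1$ we write $b,x,f,h,y$ for $B,X,F,H,Y$, and set
\[
r\equiv b-Ax,\qquad g\equiv h+W|x|.
\]
For relative tolerances, $\gamma=1+\max_i(|A||x|)_i/|b_i|$. If instead $h=|b|+|A||x|$, which is the scale of the rounding errors made in forming $r$, then $\gamma\le2$. Our positive results use the following nondegeneracy condition.

\begin{assumption}\label{cond}
We have $d=1$, $\gamma<\infty$, $r\ne0$, and $r_i=0$ whenever $g_i=0$.
\end{assumption}

When $d=1$ and $r\neq 0$, it suffices that $h>0$. To \emph{approximate $\omega$ within a factor $\Gamma$} is to return a number $\ell$ with $\ell\le\omega\le\Gamma\ell$. Running times refer to rational data encoded in binary. Our main result identifies the factors that are attainable.

\begin{theorem}\label{thm:main}
Let $\rho\equiv\max\{8n,\ 6\sqrt{\log(16(m+n))}\}$.
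\begin{enumerate}
\item[(a)] Under Condition~\ref{cond}, a number $\ell$ with
\[
\ell\le\omega\le16\gamma\rho\,\ell
\]
can be computed in deterministic polynomial time. An exactly valid perturbation of size at most $16\gamma\rho\,\ell$ can be computed in expected polynomial time.
\item[(b)] For every $\delta\in(0,1)$ and every rational $\gamma\ge3$, it is NP-hard to approximate $\omega$ within a factor $\gamma n^{1-\delta}$ on problems with $d=1$ and cancellation ratio $\gamma$. This holds for relative tolerances, with $n<m\le2n$ and $A$ of full column rank.
\item[(c)] For $d=2$ and every rational $\eta\in(0,10^{-3}]$, it is NP-hard to distinguish $\omega\le\eta$ from $\omega\ge1/300$. This holds for relative tolerances, with $\gamma=2$ and $\kappa_2(A)\le2$.
\end{enumerate}
The reductions run in time polynomial in the encoding lengths of $\gamma$ and $\eta$ as well, and the dimensions they produce do not depend on $\gamma$ or $\eta$.
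\end{theorem}

Unless $m$ is exponentially large in $n^2$, we have $\rho=\mathcal O(n)$. Parts (a) and (b) thus locate the threshold at $\gamma n^{1\pm o(1)}$, in both parameters at once. Part (c) shows that a second right-hand side rules out even a factor $2^{n^k}$, for any fixed $k$.

Two further results concern other ways of measuring the perturbation. Theorem~\ref{thm:sparse} shows that $\mu$ itself becomes inapproximable if the zeros of $A$ must be preserved. Theorem~\ref{thm:rank} shows that for row-wise tolerances, $\rho$ can be replaced by $\mathcal O(\sqrt{\log(m+n)})$.

Section~\ref{sec:background} reviews earlier work and collects some lemmas. Section~\ref{sec:lift} derives the variational bound, and Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:sparse}. Section~\ref{sec:apps} draws consequences for error bounds, and Section~\ref{sec:conclusion} concludes.

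\section{Background}\label{sec:background}

The normwise backward error $\mu$ is the least value of $\|[E,\theta F]\|_F$ over valid perturbations, for a weight $\theta>0$. It was found in closed form by Wald\'en, Karlson and Sun \cite{wks95} for $d=1$ and by Sun \cite{sun96} in general. The Karlson--Wald\'en estimate \cite{kw97} is within a factor $\sqrt2$ of it for every $d$ \cite{hallman20}, and can be evaluated approximately from a sketch \cite{emn}. With $R_\theta$ a suitably normalized residual, Hallman's equation \cite[Thm.~1]{hallman26} reads
\begin{equation}\label{eq:hallman}
\mu^2(A,R_\theta)=\max_{P\ts P=Q\ts Q=I}\ \sum_{i=1}^{\min(n,d)}\mu^2(Ap_i,R_\theta q_i).
\end{equation}

For a linear system $Ax=b$, the componentwise backward error equals $\max_i|r_i|/g_i$ by the theorem of Oettli and Prager \cite{op64}. For $AX=B$ it is the value of a linear program. The least-squares case has been studied through the augmented system \cite{adr89,bjorck91,hh92}. As Higham \cite[\S20.7]{higham02} explains, this approach leaves a nonlinear minimization over the residual of the perturbed problem, for which no closed form was known.

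The closest hardness results come from interval analysis. Poljak and Rohn \cite{pr93} proved that the componentwise distance to singularity is NP-hard to compute, and Rump \cite{rump99} showed that a simple bound approximates it within $\mathcal O(n)$. \v{C}ern\'y, Antoch and Hlad\'ik \cite{cah13} proved that basic questions about the set of least-squares solutions for interval data are intractable. In view of this work, we do not claim novelty for the hardness of computing $\omega$ \emph{exactly} under arbitrary tolerances. We know of no earlier approximation guarantee or hardness-of-approximation result for $\omega$.

\subsection{The augmented system}
Let $a_j$ and $w_j$ denote the columns of $A$ and $W$. Applying the Oettli--Prager theorem to the system $y+Ax=b$, $A\ts y=0$ and minimizing over $y$ gives
\begin{equation}\label{eq:beta}
\beta\equiv\min\{\eps\ge0:\ |y-r|\le\eps g,\ \ |A\ts y|\le\eps W\ts|y|\ \text{ for some }y\in\mathbb{R}^m\}.
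\end{equation}
Under Condition~\ref{cond}, the choice $y=0$ is feasible for $\eps_{\max}\equiv\max_{g_i>0}|r_i|/g_i$, and the minimum is attained by compactness. The quantity $\beta$ allows the two copies of $A$ to be perturbed differently. The discrepancy can be moved into $b$.

\begin{lemma}\label{lem:beta}
Under Condition~\ref{cond}, $\beta\le\omega\le(2\gamma-1)\beta$. Any feasible pair $(\eps,y)$ in \eqref{eq:beta} yields the valid perturbation
\begin{equation}\label{eq:explicit}
E_{ij}=-W_{ij}\operatorname{sign}(y_i)\frac{a_j\ts y}{w_j\ts|y|},\qquad f=y-r+Ex,
\end{equation}
of size at most $(2\gamma-1)\eps$, where $0/0=0$.
\end{lemma}
\begin{proof}
The residual $y$ of a valid perturbation satisfies $y-r=f-Ex$ and $A\ts y=-E\ts y$, so $\beta\le\omega$. Conversely, \eqref{eq:explicit} satisfies \eqref{eq:valid} and $|E|\le\eps W$, and
$|f|\le\eps g+\eps(g-h)\le(2\gamma-1)\eps h$.
\end{proof}

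\subsection{Tools from complexity theory}
Throughout, $C\in\{0,1\}^{N\times N}$ has exactly three ones in every row and column, and $\one$ is a vector of ones. Call $C$ \emph{solvable} if $Ct=\one$ for some $t\in\{0,1\}^N$. All of our reductions start from this restricted form of exact cover by 3-sets.

\begin{lemma}[Gonzalez \cite{gonzalez85}]\label{lem:x3c}
Deciding whether $C$ is solvable is NP-complete.
\end{lemma}

An approximate real solution is as good as an exact one.

\begin{lemma}\label{lem:round01}
If $t\in\mathbb{R}^N$ satisfies $\max_i|t_i^2-t_i|\le1/10$ and $\|Ct-\one\|_\infty\le1/3$, then $C$ is solvable.
\end{lemma}
\begin{proof}
One of $|t_i|$ and $|t_i-1|$ is at least $1/2$, so the other is at most $1/5$. The nearest $\hat t\in\{0,1\}^N$ therefore has $\|C\hat t-\one\|_\infty\le3/5+1/3<1$. This vector has integer entries, so it vanishes.
\end{proof}

\section{Optimization over vector-valued residuals}\label{sec:lift}

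Condition~\ref{cond} is assumed throughout this section. For $d=1$, equation \eqref{eq:hallman} says that satisfying one well-chosen linear combination of the normal equations costs as much as satisfying all of them. The literal componentwise analogue fails by an unbounded factor.

\begin{example}\label{ex:single}
Let $A=I_2$, $b=e_1$, $x=0$, $W=e_2e_1\ts$ and $h=[1,M]\ts$, so that $\gamma=1$. The perturbed normal equations are $y_1+E_{21}y_2=0$ and $y_2=0$, whence $\omega=1$. Any single combination $p_1y_1+(p_1E_{21}+p_2)y_2=0$ can be satisfied with size $M^{-1/2}$. Indeed, keep $y_1=1$, choose the sign of $E_{21}=\pm M^{-1/2}$ so that $|p_1E_{21}+p_2|\ge M^{-1/2}|p_1|$, and solve for $y_2$.
\end{example}

We instead keep all the equations and replace each entry of the residual by a vector. Given $v_0,\dots,v_m\in\mathbb{R}^{m+1}$, write
\[
u_j\equiv\sum_{i=1}^mA_{ij}v_i,\qquad s_j\equiv\sum_{i=1}^mW_{ij}\|v_i\|_2.
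\]
Let $\lambda$ be the least $\eps\ge0$ for which there are vectors with
\begin{equation}\label{eq:lift}
\|v_0\|_2=1,\qquad\|v_i-r_iv_0\|_2\le\eps g_i\ \ (1\le i\le m),\qquad\|u_j\|_2\le\eps s_j\ \ (1\le j\le n).
\end{equation}
Taking $v_i=y_iv_0$ shows that $\lambda\le\beta$, and the minimum is again attained. In Example~\ref{ex:single}, $\lambda=1$. Like $\mu$, the quantity $\lambda$ is also the best of a family of explicit lower bounds.

\begin{theorem}\label{thm:variational}
We have
\begin{equation}\label{eq:variational}
\lambda^2=\sup_{p,q,\pi}\ \inf_{y\in\mathbb{R}^m}\
\frac{\sum_jp_j(a_j\ts y)^2+\sum_iq_i(y_i-r_i)^2}{\sum_{i,j}p_jW_{ij}^2\,y_i^2/\pi_{ij}+\sum_iq_ig_i^2},
\end{equation}
where $p\in\mathbb{R}^n$, $q\in\mathbb{R}^m$ and $\pi\in\mathbb{R}^{m\times n}$ have positive entries and each column of $\pi$ sums to one.
\end{theorem}
\begin{proof}
The numerator and denominator are quadratic forms in $[1,y\ts]\ts$; call their matrices $\mathcal N$ and $\mathcal D$. The denominator is positive because $g\ne0$. By homogeneity and continuity, the infimum is at least $\eps^2$ if and only if $\mathcal N-\eps^2\mathcal D\succeq0$. We will also use the Cauchy--Schwarz inequality in the form
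\begin{equation}\label{eq:cs}
s_j^2=\inf_\alpha\sum_iW_{ij}^2\|v_i\|_2^2/\alpha_i,
\end{equation}
where $\alpha$ ranges over positive probability vectors.

Let $Z$ be the Gram matrix of vectors satisfying \eqref{eq:lift} with $\eps=\lambda$. By \eqref{eq:cs}, $\tr(\mathcal NZ)\le\lambda^2\tr(\mathcal DZ)$, and $\tr(\mathcal DZ)>0$. Hence no choice of weights gives an infimum above $\lambda^2$.

For the reverse inequality we may assume $\lambda>0$. Fix $0<\eps<\lambda$. Let $\mathcal K$ be the compact convex set of Gram matrices of $v_0,\dots,v_m$ that have trace one. The functions
\[
\phi_i=\|v_i-r_iv_0\|_2^2-\eps^2g_i^2\|v_0\|_2^2,\qquad
\psi_{j,\alpha}=\|u_j\|_2^2-\eps^2\sum_iW_{ij}^2\|v_i\|_2^2/\alpha_i
\]
are linear on $\mathcal K$. At each point of $\mathcal K$ one of them is positive. If $v_0=0$, this is so for some $\phi_i$. If $v_0\ne0$, it follows from $\eps<\lambda$ and \eqref{eq:cs} after rescaling.

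By compactness, finitely many of these functions already have this property. By the minimax theorem, some convex combination of them is positive on all of $\mathcal K$. Let $q_i$ be the weight of $\phi_i$, and let $p_j$ be the total weight of the functions $\psi_{j,\alpha}$. Let column $j$ of $\pi$ be the weighted mean of the corresponding vectors $\alpha$, or any positive probability vector if $p_j=0$. Since $t\mapsto1/t$ is convex, replacing each $\alpha$ by this mean does not decrease the combination. Thus $\tr((\mathcal N-\eps^2\mathcal D)Z)>0$ for all $Z\in\mathcal K$, which means that $\mathcal N-\eps^2\mathcal D\succ0$. This remains true when any zero weights are increased slightly.
\end{proof}

For fixed weights, \eqref{eq:variational} is a generalized eigenvalue problem of order $m+1$. The weights play the same role as the diagonal scalings in Doyle's bound on the structured singular value \cite{doyle82}.

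\subsection{Returning to scalar residuals}
We convert vectors to scalars by Gaussian projection. This is a standard device in quadratic optimization; see \cite{nrt99} for convex constraints and \cite{lstz07} for concave ones. Each column constraint in \eqref{eq:beta} has a convex function on both sides, and we compare the two sides directly.

\begin{lemma}\label{lem:gauss}
Let $v_0,\dots,v_m$ be any vectors with $\|v_0\|_2=1$. Let $\xi$ be a standard Gaussian vector and set $y_i\equiv v_i\ts\xi/v_0\ts\xi$. With probability at least $1/3$, for all $i$ and $j$,
\begin{gather}
|y_i-r_i|\le\rho\|v_i-r_iv_0\|_2,\qquad|a_j\ts y|\le\rho\|u_j\|_2,\label{eq:g1}\\
s_j\,|a_j\ts y|\le\rho\,\|u_j\|_2\;w_j\ts|y|.\label{eq:g2}
\end{gather}
\end{lemma}
\begin{proof}
We have $|v_0\ts\xi|\ge1/4$ except with probability at most $1/5$. Put $\tau_0\equiv\sqrt{2\log(16(m+n))}$. Except with probability at most $1/8$, the bound $|u\ts\xi|\le\tau_0\|u\|_2$ holds for all $m+n$ vectors $u=v_i-r_iv_0$ and $u=u_j$. Since $4\tau_0\le\rho$, these two events give \eqref{eq:g1}.

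Fix $j$. Inequality \eqref{eq:g2} is trivial if $u_j=0$ or $s_j=0$. Otherwise define the probability weights $\alpha_{ij}\equiv W_{ij}\|v_i\|_2/s_j$ and the standard normal variables $\zeta\equiv u_j\ts\xi/\|u_j\|_2$ and $\zeta_i\equiv v_i\ts\xi/\|v_i\|_2$, omitting indices with $v_i=0$. Then \eqref{eq:g2} is equivalent to
\begin{equation}\label{eq:g3}
|\zeta|\le\rho\sum_i\alpha_{ij}|\zeta_i|.
\end{equation}

Let $0<\tau<1$. The event $|\zeta_i|<\tau|\zeta|$ occurs exactly when $\zeta_i-\tau\zeta$ and $\zeta_i+\tau\zeta$ have opposite signs. If $c$ is the correlation of $\zeta_i$ and $\zeta$, then these two variables have correlation
\[
c'=\frac{1-\tau^2}{\sqrt{(1+\tau^2)^2-4\tau^2c^2}}\ge\frac{1-\tau^2}{1+\tau^2}=\cos(2\arctan\tau).
\]
The event therefore has probability $\arccos(c')/\pi\le2\tau/\pi$.

If \eqref{eq:g3} fails, then the indices with $|\zeta_i|<(2/\rho)|\zeta|$ carry weight more than $1/2$. Their expected weight is at most $4/(\pi\rho)$. By Markov's inequality, \eqref{eq:g3} fails with probability at most $8/(\pi\rho)\le1/(\pi n)$. The total failure probability is at most $1/5+1/8+1/\pi<2/3$.
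\end{proof}

\begin{corollary}\label{cor:sandwich}
$\lambda\le\omega\le(2\gamma-1)\rho\,\lambda$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:gauss} to vectors satisfying \eqref{eq:lift} with $\eps=\lambda$. If $s_j>0$, then \eqref{eq:g2} gives $|a_j\ts y|\le\rho\lambda\,w_j\ts|y|$. If $s_j=0$, then $u_j=0$ and $a_j\ts y=0$. Together with \eqref{eq:g1} this shows $\beta\le\rho\lambda$. Now use $\lambda\le\beta$ and Lemma~\ref{lem:beta}.
\end{proof}

\section{Main results}\label{sec:main}

Theorem~\ref{thm:main}(a) is the algorithmic form of Corollary~\ref{cor:sandwich}, since \eqref{eq:lift} is a semidefinite feasibility problem for fixed $\eps$. Such a problem can be solved only approximately, and Appendix~\ref{apx} gives the proof with this taken into account.

For parts (b) and (c), we name each row of $A$ after the corresponding row of the perturbed residual $Y$. We specify a column $a$ of $A$ by writing out the linear form $a\ts Y$. Under relative tolerances, \eqref{eq:valid} says that each form vanishes once its coefficients have been multiplied by factors in $[1-\eps,1+\eps]$.

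In part (b), each Boolean variable is subjected to many tests. A test is cheap to pass when the variable is $0$ or $1$, and about $\gamma K$ times more expensive on a short interval of other values. It takes only $\mathcal O(K\log K)$ tests to exclude all values far from $0$ and $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $C$ be given. Let $K$ be a power of two exceeding a sufficiently large absolute constant, and put $U\equiv K^5$ and $M\equiv\gamma U/2$. A \emph{test} is a triple $\alpha=(i,\sigma,c)$ with
\[
1\le i\le N,\qquad\sigma\in\{1,\tfrac12,\tfrac14,\dots,\tfrac1K\},\qquad c\in\{\pm\tfrac1K,\pm\tfrac2K,\dots,\pm1\}.
\]
There are rows $t_i,t_i'$ for each variable and rows $z_\alpha,z_\alpha'$ for each test. There are also \emph{anchor} rows $o_j$ for $1\le j\le N$, and $o_\alpha,o_\alpha'$ for each test. The columns of $A$ and the entries of $x$ are as follows.
\begin{center}
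\begin{tabular}{lll}
\toprule
Column & Linear form & Entry of $x$\\
\midrule
$V_i$ & $t_i+t_i'$ & $M$\\
$S_j$ & $(Ct)_j-o_j$ & $0$\\
$L_\alpha$ & $z_\alpha-\sigma t_i+c\,o_\alpha$ & $0$\\
$P_\alpha$ & $z_\alpha+z_\alpha'$ & $U-M$\\
$Q_\alpha$ & $z_\alpha+z_\alpha'+\frac2M\bigl((\sigma^2-2\sigma c)t_i+c^2o_\alpha'\bigr)$ & $M$\\
\bottomrule
\end{tabular}
\end{center}
Let $r$ equal $1$ on the anchor rows and $0$ elsewhere, and set $b\equiv r+Ax$. Then $n=2N+6NK(1+\log_2K)$ and $n<m\le2n$. Each of $S_j,L_\alpha,Q_\alpha$ has an anchor row that meets no other column, and the remaining columns have disjoint supports. So $A$ has full column rank.

\emph{The cancellation ratio.} On rows $z_\alpha,z'_\alpha$ we have $b=U$ and $g=2M$, giving the ratio $\gamma$. On row $t_i$, the symmetry of the values of $c$ gives $b\ge M$, while the entry of $|A||x|$ is at most $M+12K(1+\log_2K)\le2M$. The ratio there is at most $3$. On row $t_i'$ it is $2$. On row $o_\alpha'$ we have $b=1+2c^2$ and $g=1+4c^2$, and on the other anchors $b=g=1$. The cancellation ratio is therefore exactly $\gamma$.

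\emph{Solvable instances.} Suppose $Ct=\one$ with $t\in\{0,1\}^N$. Prescribe the residual to have these entries $t_i$, together with
\[
t_i'=-t_i,\qquad z_\alpha=-z_\alpha'=\sigma t_i-c,
\]
and the value $1$ on all anchors. To produce it, let $f$ equal $t_i$ and $-t_i$ on rows $t_i$ and $t_i'$. Also replace the two unit entries of $Q_\alpha$ by $1-z_\alpha/M$ and $1+z_\alpha/M$. The forms $V_i,S_j,L_\alpha,P_\alpha$ vanish. The perturbed form $Q_\alpha$ equals
\[
\tfrac2M\bigl(-z_\alpha^2+(\sigma^2-2\sigma c)t_i+c^2\bigr)=\tfrac2M\sigma^2(t_i-t_i^2)=0.
\]
Since $|z_\alpha|\le2$, we obtain $\omega\le2/M$.

\emph{Unsolvable instances.} Suppose there is a valid perturbation of size at most $\eps\equiv K/(200U)$. We show that $C$ is solvable. All implied constants below are absolute; in particular they do not depend on $\gamma$.

Every anchor entry of the residual is $1+\mathcal O(\eps)$, because $g\le5$ there. Fix a test, drop the subscripts, and put $T\equiv1+|t|$ and $z_0\equiv\sigma t-c$. Note that $|z_0|\le T$. The columns $L$ and $P$ give
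\begin{equation}\label{eq:zz}
z=z_0+\mathcal O(\eps T),\qquad z'=-z_0+\mathcal O(\eps T).
\end{equation}
Let $\zeta\equiv[z,z']\ts$. Let $\tilde p,\tilde q,\tilde b\in\mathbb{R}^2$ be the restrictions to these two rows of the perturbed columns $P,Q$ and of $b+f$. By \eqref{eq:valid},
\begin{gather*}
\zeta=(\tilde b-U\tilde p)+M\tilde p-M\tilde q,\qquad\tilde p\ts\zeta=0,\\
M\tilde q\ts\zeta=-2\bigl((\sigma^2-2\sigma c)t+c^2\bigr)+\mathcal O(\eps T).
\end{gather*}
Taking the inner product of the first equation with $\zeta$ eliminates $M$:
\[
\|\zeta\|_2^2=\zeta\ts(\tilde b-U\tilde p)+2\bigl((\sigma^2-2\sigma c)t+c^2\bigr)+\mathcal O(\eps T).
\]
The entries of $\tilde b-U\tilde p$ have magnitude at most $2\eps U$. Substituting \eqref{eq:zz} and dividing by two gives
\begin{equation}\label{eq:test}
\sigma^2|t^2-t|\le2\eps U|z_0|+\mathcal O(\eps T^2+\eps^2UT)=\frac K{100}|\sigma t-c|+\mathcal O(K^{-3}T^2).
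\end{equation}
For a fixed variable $t=t_i$, this holds for every $\sigma$ and $c$.

If $|t|>K$, then $|t^2-t|\ge T^2/2$. With $\sigma=1$, \eqref{eq:test} would give $T/2\le K/100+\mathcal O(K^{-3}T)$, which is false for large $K$. Hence $|t|\le K$.

Now choose the largest $\sigma$ with $\sigma|t|\le1$, and then $c$ with $|\sigma t-c|\le1/K$. By \eqref{eq:test},
\[
\sigma^2|t^2-t|\le1/100+\mathcal O(1/K)\le1/50.
\]
If $|t|>2$, then $\sigma|t|>1/2$ and $|t-1|\ge|t|/2$, so the left side would exceed $1/8$. Thus $|t|\le2$ and $\sigma\ge1/2$, and so $|t^2-t|\le4/50$. The columns $S_j$ now give $\|Ct-\one\|_\infty=\mathcal O(\eps)$. By Lemma~\ref{lem:round01}, $C$ is solvable.

\emph{The gap.} We have shown that $\omega\le2/M$ if $C$ is solvable and $\omega\ge K/(200U)$ otherwise. The ratio of these values is $\gamma K/800$. Take $K$ to be the least power of two exceeding both $N^{2/\delta}$ and a large constant depending on $\delta$. Then
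\[
n^{1-\delta}\le8K^{1-\delta/2}(1+\log_2K)<K/800,
\]
and the construction has polynomial size. Lemma~\ref{lem:x3c} completes the proof.
\end{proof}

With two right-hand sides, the rows of $Y$ are vectors in the plane. A column with two nonzero entries forces two of them to be exactly parallel under every relative perturbation of size less than one. This gives quadratic constraints that do not weaken as $\eps$ grows. Using them to encode multiplication is in the spirit of the classical von Staudt constructions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $M\equiv1/\eta$. A \emph{pair of type} $\chi\in\{0,1\}^{1\times2}$ consists of two rows $z,z'$ and a column $z+z'$. Both of its rows of $B$, and its row of $X$, equal $M\chi$. Every other column of $A$ will have a zero row in $X$. There are two further rows $o_1,o_2$, whose rows of $B$ are $(1,0)$ and $(0,1)$.

For each variable $i$, take a pair $p_i,p_i'$ of type $(1,0)$ and a pair $q_i,q_i'$ of type $(0,1)$. For each of the two choices
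\[
(k_1,k_2)=(p_i+q_i,\ o_1+o_2),\qquad(k_1,k_2)=(p_i+q_i,\ p_i+o_2),
\]
take a new pair $z,z'$ of type $(1,1)$ and add the two columns
\begin{equation}\label{eq:parallel}
z+z'+\eta k_1,\qquad z+z'+\eta k_2.
\end{equation}
Finally add the columns $\sum_iC_{ji}p_i-o_1$ for $1\le j\le N$. We have $|A||X|=|B|$ on the rows of pairs and $|A||X|=0$ elsewhere, so $\gamma=2$.

Suppose $Ct=\one$ with $t\in\{0,1\}^N$. Prescribe $p_i=-p_i'=(t_i,0)$ and $q_i=-q_i'=(0,t_i)$, and in each copy of \eqref{eq:parallel} prescribe $z=-z'=k_2$. These residuals are produced by some $F$ with $|F|\le\eta|B|$. For both choices we have $k_1=t_ik_2$, because $t_i^2=t_i$. The forms \eqref{eq:parallel} therefore vanish once their coefficients of $z$ are changed to $1-\eta t_i$ and $1-\eta$. This change has $EX=0$, and all other forms already vanish. So $\omega\le\eta$.

Conversely, consider a valid perturbation of size at most $\eps\equiv1/300$. Let $\varphi$ denote a factor in $[1-\eps,1+\eps]$, possibly different at each occurrence. The zeros of $B$ and $X$ force
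\[
p_i=(t_i,0),\qquad q_i=(0,\bar t_i),\qquad o_1=(\varphi,0),\qquad o_2=(0,\varphi)
\]
for some real $t_i$ and $\bar t_i$. The column $z+z'$ puts $z$ and $z'$ on a common line through the origin. By \eqref{eq:parallel}, the perturbed forms $k_1$ and $k_2$ lie on that line too, so their determinant is zero. The two choices give
\[
t_i\,\varphi\varphi\varphi=\bar t_i\,\varphi\varphi\varphi,\qquad t_i\,\varphi\varphi\varphi=t_i\bar t_i\,\varphi\varphi.
\]
Thus $t_i$ is either zero or a product of eleven factors $\varphi^{\pm1}$. In the latter case $|t_i-1|\le0.04$. The last $N$ columns give $\|Ct-\one\|_\infty\le6\eps$, and $C$ is solvable by Lemma~\ref{lem:round01}.

It remains to make $A$ well conditioned. For each column whose row of $X$ is zero, append a row to $A$ with the single entry $\Lambda$ in that column, and append a zero row to $B$. The new rows of $Y$ are zero under every relative perturbation, so $\omega$ and $\gamma$ are unchanged. They are also unchanged when these columns are divided by $\Lambda$. The matrix then has the form $A_0+A_1/\Lambda$, where $A_0$ has orthogonal columns of length $1$ or $\sqrt2$ and $A_1$ does not depend on $\Lambda$. Any integer $\Lambda\ge10\|A_1\|_F$ gives $\kappa_2(A)\le2$.
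\end{proof}

The difficulty is not peculiar to the entrywise maximum in \eqref{eq:omega}. Define $\mu_{\rm sp}$ as the infimum of $\|[E,\theta f]\|_F$ over valid perturbations with $E_{ij}=0$ whenever $A_{ij}=0$. This differs from $\mu$ only in preserving sparsity.

\begin{theorem}\label{thm:sparse}
Let $d=1$ and $\theta\ge1$, and let $\eta\in(0,10^{-3}]$ be rational. It is NP-hard to distinguish between
\[
\text{(i)}\quad\omega\le\eta\ \text{ and }\ \mu_{\rm sp}\le\eta\sqrt n,
\qquad\qquad
\text{(ii)}\quad\omega\ge\tfrac1{300}\ \text{ and }\ \mu_{\rm sp}\ge\tfrac1{300},
\]
where $\omega$ uses relative tolerances. This holds even if $b=\one$ and $A$ has full column rank, entries in $\{0,\pm1,1+\eta\}$, and at most five nonzeros in each row and column. The final sentence of Theorem~\ref{thm:main} applies here too.
\end{theorem}
\begin{proof}
With blocks of order $N$, let
\[
A=\begin{bmatrix}-I&-I&I&0\\(1+\eta)I&I&0&C\ts\\I&I&0&0\\0&0&-I&0\\0&0&0&-I\end{bmatrix},\qquad
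x=\frac1\eta\begin{bmatrix}\one\\-\one\\0\\0\end{bmatrix},\qquad b=\one.
\]
The last four block rows show that $A$ has full column rank.

Suppose $Ct=\one$ with $t\in\{0,1\}^N$, and let $D\equiv\operatorname{diag}(t)$. Add $-\eta D$ to block $(2,1)$ and $\eta D$ to block $(3,1)$. The residual then has blocks $\one,\,t,\,\one-t,\,\one,\,\one$. It is orthogonal to all perturbed columns, because $D(\one-t)=(I-D)t=0$ and $Ct=\one$. The perturbation has $2N/3$ nonzero entries, so (i) holds.

Suppose that (ii) fails. Then there is a valid, sparsity-preserving perturbation for which each entry of $A+E$ is within $\delta\equiv1/200$ of $\operatorname{sign}(A_{ij})$, and each entry of $b+f$ is within $\delta$ of $1$. The last two blocks of the residual agree with those of $b+f$.

Fix $i$. Let $z=[z_1,z_2,z_3]\ts$ and $\tilde b$ collect the $i$th entries of the first three blocks of the residual and of $b+f$. Only two columns with a nonzero entry of $x$ meet these three rows. Both are supported on these rows, so both are orthogonal to $z$. As $\tilde b-z$ is a combination of them,
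\[
z\ts(\tilde b-z)=0.
\]
It follows that $\|z\|_1\le\sqrt3\|\tilde b\|_2\le3.1$ and $|\sum_kz_k(1-z_k)|\le3.1\delta$.

The third block column gives $|z_1-1|\le3.1\delta$, and the second gives $|z_2+z_3-z_1|\le3.1\delta$. So $e\equiv z_2+z_3-1$ satisfies $|e|\le6.2\delta$. Put $t_i\equiv z_2$. From the identity
\[
\sum_kz_k(1-z_k)=z_1(1-z_1)+2t_i(1-t_i)+e(z_2-z_3)
\]
we get $2|t_i^2-t_i|\le(3.1+3.2+19.3)\delta<1/5$. Finally, the fourth block column gives $\|Ct-\one\|_\infty\le12\delta$. By Lemma~\ref{lem:round01}, $C$ is solvable.
\end{proof}

\begin{remark}
For $\eta=2^{-52}$ all of these data are IEEE double-precision numbers. It is thus NP-hard to tell a solution whose componentwise backward error is at most machine epsilon from one whose backward error is at least $1/300$. In both cases $\mu\le\|r\|_2/\|x\|_2=\sqrt2\,\eta$. The cancellation ratio is of order $1/\eta$, which is consistent with Theorem~\ref{thm:main}(a).
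\end{remark}

\section{Application to error bounds}\label{sec:apps}

\subsection{Lower bounds}
Every choice of weights in \eqref{eq:variational} gives a rigorous lower bound on $\omega$. One might hope for a sharper family of bounds whose best member is merely hard to find. Call $\Phi(I,c)$ a \emph{variational bound} for a quantity $\Omega(I)$ if $c$ ranges over strings of length polynomial in the size of the instance $I$, $\Phi$ is computable in polynomial time, and $\Phi(I,c)\le\Omega(I)$ always. Say that it has \emph{factor} $\Gamma$ if $\max_c\Phi(I,c)\ge\Omega(I)/\Gamma$ for all $I$. In \eqref{eq:hallman}, the matrices $P$ and $Q$ play the role of $c$.

\begin{corollary}\label{cor:novar}
Fix $\delta\in(0,1)$ and $k\ge1$. Unless $\mathrm{NP}=\mathrm{coNP}$, there is no variational bound
\begin{itemize}
\item with factor $\gamma n^{1-\delta}$ for $\omega$ when $d=1$;
\item with factor $2^{n^k}$ for $\omega$ when $d=2$, even if $\gamma=2$ and $\kappa_2(A)\le2$;
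\item with factor $2^{n^k}$ for $\mu_{\rm sp}$ when $d=1$.
\end{itemize}
\end{corollary}
\begin{proof}
Use the three reductions of Section~\ref{sec:main}, taking $\eta=2^{-\lceil n^k\rceil}/(1000n)$ in the last two. Each gives a rational threshold $\eps_*$ such that $\Omega\le\eps_*$ if $C$ is solvable and $\Omega>\Gamma\eps_*$ otherwise. A string with $\Phi(I,c)>\eps_*$ then exists exactly when $C$ is unsolvable. This places a coNP-complete problem in NP.
\end{proof}

\subsection{Upper bounds}
Every vector $y$ that is feasible in \eqref{eq:beta} gives an upper bound on $\omega$ through \eqref{eq:explicit}. Once $\eps$ and the signs of $y$ are fixed, \eqref{eq:beta} is a linear feasibility problem. The only difficulty in computing $\beta$ is therefore the choice of signs, and Lemma~\ref{lem:gauss} can be read as a rule for choosing them.

If $\beta g<|r|$, then the optimal $y$ has the signs of $r$, and $\beta$ can be found by bisection and linear programming. The hard instances are those in which many entries of the residual are no larger than their permitted perturbations. Taking $\gamma=3$ in Theorem~\ref{thm:main}(b) and using Lemma~\ref{lem:beta} shows that in general $\beta$, too, is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$.

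\subsection{Row-wise tolerances}
The stability of weighted least-squares solvers is usually stated row by row \cite{ch98}, which corresponds to a tolerance matrix $W=w\one\ts$. The variational bound is much more accurate for such tolerances, and more generally when $W$ has low rank.

\begin{theorem}\label{thm:rank}
If $W$ has rank $k\ge1$, then Lemma~\ref{lem:gauss}, Corollary~\ref{cor:sandwich} and Theorem~\ref{thm:main}(a) hold with
\[
\rho=15k\sqrt{\log(16(m+n))}.
\]
\end{theorem}
\begin{proof}
The last two statements depend on $\rho$ only through Lemma~\ref{lem:gauss}. In that lemma only \eqref{eq:g3} needs a new argument.

The probability vectors $(\alpha_{ij})_i$ are multiples of columns of $\operatorname{diag}(\|v_i\|_2)W$, so they span a space of dimension at most $k$. Choose among them a basis of maximal volume, and let $\bar\alpha$ be the sum of its members. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$. Hence $\alpha_{ij}\le\bar\alpha_i$ for all $i$ and $j$, while $\sum_i\bar\alpha_i\le k$.

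The indices with $|\zeta_i|<1/(5k)$ have expected $\bar\alpha$-weight at most $\sqrt{2/\pi}/5<0.16$. Except with probability $0.32$, their weight is at most $1/2$. In that case $\sum_i\alpha_{ij}|\zeta_i|\ge1/(10k)$ for all $j$ at once. On the events used for \eqref{eq:g1} we also have $|\zeta|\le\tau_0$ for every $j$. Since $10k\tau_0\le\rho$, \eqref{eq:g3} follows. The total failure probability is at most $1/5+1/8+0.32<2/3$.
\end{proof}

In particular, when $h\ge W|x|$ the row-wise backward error can be approximated within $\mathcal O(\sqrt{\log(m+n)})$ in polynomial time, whatever the row weights and the conditioning of $A$.

\section{Conclusion}\label{sec:conclusion}
The two features of the normwise variational equation fare differently under componentwise perturbations. Certificates for lower bounds survive for one right-hand side, with a loss of about $\gamma n$ that is unavoidable under standard complexity assumptions. No comparable bound exists for two right-hand sides, or for the normwise error with a sparsity constraint.

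The algorithm given here uses semidefinite programming and is too expensive to serve as a stopping rule. It would be useful to know whether good weights in \eqref{eq:variational} can be obtained from a sketch, particularly for row-wise tolerances. We also leave open whether the factor $\gamma$ and the logarithm in Theorem~\ref{thm:rank} are necessary when $W$ has rank one.

\section*{Statement on use of LLMs}
This manuscript and its proofs were produced by a language model. The proofs have not been machine-checked, and no numerical experiments were run.

\appendix
\section{Proof of Theorem~\ref{thm:main}(a)}\label{apx}
Let $L$ be the encoding length of the data, and let $\bar\rho$ be an integer in $[\rho,2\rho]$. If $A\ts r=0$, return $\ell=0$ and the zero perturbation. Otherwise choose $j$ with $a_j\ts r\ne0$. Applying \eqref{eq:beta} to $a_j\ts r=a_j\ts y-a_j\ts(y-r)$ shows that
\[
\beta\ge\eps_0\equiv\min\left\{1,\ \frac{|a_j\ts r|}{w_j\ts(|r|+g)+|a_j|\ts g}\right\}>0.
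\]
We try $\eps=2\eps_0,4\eps_0,\dots$, stopping no later than the first value that is at least $\eps_{\max}$. There are polynomially many such values, each of polynomial encoding length.

\emph{Removing small errors.} For a diagonal sign matrix $\Sigma$, consider the linear inequalities
\begin{equation}\label{eq:lp}
|y-r|\le2\bar\rho\eps g,\qquad|A\ts y|\le2\bar\rho\eps\,W\ts\Sigma y.
\end{equation}
Since $W\ts\Sigma y\le W\ts|y|$, any solution is feasible in \eqref{eq:beta} with parameter $2\bar\rho\eps$. An infeasible rational system of linear inequalities has a Farkas certificate of polynomial encoding length \cite[Ch.~10]{schrijver86}. Hence there is a computable $\delta_1=2^{-\mathrm{poly}(L)}$ with the following property for all our $\eps$ and all $\Sigma$: if \eqref{eq:lp} is solvable after $\delta_1$ is added to every right-hand side, then it is solvable exactly.

\emph{The semidefinite system.} Consider symmetric matrices $Z=(Z_{ik})_{i,k=0}^m$ and $G=(G_{ik})_{i,k=1}^m$, with $Z_{00}$ fixed at $1$, subject to
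\begin{gather*}
Z\succeq0,\qquad\begin{bmatrix}Z_{ii}&G_{ik}\\G_{ik}&Z_{kk}\end{bmatrix}\succeq0,\qquad Z_{ii}-2r_iZ_{0i}+r_i^2\le\eps^2g_i^2,\\
\sum_{i,k\ge1}A_{ij}A_{kj}Z_{ik}\le\eps^2\sum_{i,k\ge1}W_{ij}W_{kj}G_{ik}
\end{gather*}
for all $i,k\ge1$ and all $j$. If $\eps\ge\lambda$, this system is solved by the Gram matrix of the vectors in \eqref{eq:lift}, with $G_{ik}=\|v_i\|_2\|v_k\|_2$.

Relax each matrix inequality by $\delta I$ and each scalar inequality by $\delta$, where $0<\delta\le1$. The relaxed set lies in a ball of radius $2^{\mathrm{poly}(L)}$ and has an exact polynomial-time separation oracle. If $\eps\ge\lambda$, it contains a ball of radius $\delta2^{-\mathrm{poly}(L)}$. In time polynomial in $L$ and $\log(1/\delta)$, the ellipsoid method \cite[Ch.~3]{gls88} therefore either returns a point of the relaxed set or certifies that $\eps<\lambda$.

Suppose a point is returned. Then $(Z+\delta I)/(1+\delta)$ is the Gram matrix of vectors with $\|v_0\|_2=1$, and $G_{ik}\le(1+\delta)\|v_i\|_2\|v_k\|_2$. Consequently
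\[
\|v_i-r_iv_0\|_2^2\le\eps^2g_i^2+\delta(2+r_i^2),\qquad\|u_j\|_2^2\le\eps^2s_j^2+\delta(1+\|a_j\|_2^2).
\]
Put $\delta_2\equiv\delta_1/(4\bar\rho)$. We choose $\delta=2^{-\mathrm{poly}(L)}$ in advance, small enough that
\[
\|v_i-r_iv_0\|_2\le\eps g_i+\delta_2,\qquad\|u_j\|_2\le\eps s_j+\delta_2.
\]

\emph{Rounding.} Let $y$ satisfy the conclusions of Lemma~\ref{lem:gauss} for these vectors. If $\eps s_j\ge\delta_2$, then $\|u_j\|_2\le2\eps s_j$ and we use \eqref{eq:g2}. Otherwise $\|u_j\|_2\le2\delta_2$ and we use \eqref{eq:g1}. This gives
\begin{equation}\label{eq:almost}
|y-r|\le2\bar\rho\eps g+\tfrac{\delta_1}2\one,\qquad|A\ts y|\le2\bar\rho\eps W\ts|y|+\tfrac{\delta_1}2\one.
\end{equation}
So \eqref{eq:lp} is solvable when $\Sigma$ carries the signs of $y$, and $\beta\le2\bar\rho\eps$.

\emph{The output.} Stop at the first $\eps$ for which a point is returned, and output $\ell\equiv\eps/2$. Either $\ell=\eps_0$, or the previous step certified $\ell<\lambda$. In both cases $\ell\le\beta$. By Lemma~\ref{lem:beta},
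\[
\ell\le\omega\le2\gamma\cdot2\bar\rho\eps\le16\gamma\rho\,\ell.
\]
Only the existence of $y$ was used, so the computation of $\ell$ is deterministic.

To find a perturbation, compute the vectors $v_i$ and sample $\xi$ to polynomially many bits. On the successful event in the proof of Lemma~\ref{lem:gauss} we have $|v_0\ts\xi|\ge1/4$. With probability at least $1/4$, the computed $y$ therefore satisfies \eqref{eq:almost} with $\delta_1$ in place of $\delta_1/2$. Solve \eqref{eq:lp} exactly by linear programming with the signs of this vector, and sample again if it is infeasible. Formula \eqref{eq:explicit} turns the solution into a rational, exactly valid perturbation of size at most $16\gamma\rho\,\ell$. \qed

\end{document}
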